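\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\zfc}{\mathsf{ZFC}}
\newcommand{\zfr}{\mathsf{ZFC}^{\mathrm{ref}}}
\newcommand{\base}{\mathsf{B}}
\newcommand{\uv}{\mathsf{U}}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\code}[1]{\ulcorner#1\urcorner}
\newcommand{\vph}{\varphi}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Prov}{\mathrm{Pr}}
\newcommand{\Good}{\mathrm{Good}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Lev}{\mathrm{Lev}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\Dbl}{\mathrm{Dbl}}
\newcommand{\Rf}{\mathrm{Ref}}

\begin{document}

\mainmatter

\title{The Speed-up of Metamath over ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
A Metamath proof may reuse schematic theorems, leave open which of its variables coincide (``bundling''), and define new notation. We determine what these features are worth for proving first-order sentences from the \textsf{ZFC} axioms of \texttt{set.mm}. Metamath with definitions is polynomially equivalent to \textsf{ZFC} with a succinctly indexed reflection scheme, and also to a system of implicit \textsf{ZFC} proofs. A database of $n$ symbols yields a \textsf{ZFC} proof of size $2^{O(n)}$, and if \textsf{ZFC} is consistent then size $2^{\Omega(n)}$ is sometimes necessary. The speed-up comes from nested definitions with formula or class parameters, and we give matching bounds in terms of the nesting height. For bounded height, Metamath and \textsf{ZFC} are polynomially equivalent. At any height, bundled theorems can be removed from the proof of a sentence in polynomial time.
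\end{abstract}

\section{Introduction}\label{sec:intro}

Metamath \cite{metamath} is a proof language built on one operation, the substitution of expressions for variables. Its main database, \texttt{set.mm}, develops \textsf{ZFC} set theory, but it is not a first-order theory. It has variables for formulas and classes, and even its set variables range over the names of first-order variables. Carneiro \cite{models} gave a semantics for such systems and used it to compare the consistency of \texttt{set.mm} with that of \textsf{ZFC}. In this paper we compare lengths of proofs. If a sentence of set theory has been verified in Metamath, how long is its shortest \textsf{ZFC} proof?

Three features could make a difference. First, a theorem is proved once and then used under many substitutions, so that unfolding a proof can enlarge it exponentially. Second, a theorem may be {\em bundled}. The statement $\exists x\,x=y$, with no distinct variable condition, stands for both $\exists v_0\,v_0=v_1$ and $\exists v_0\,v_0=v_0$, and a statement with $r$ set variables can have a reading for every partition of an $r$-element set. In \cite[Sect.~2.2]{mm0} this is described as giving, in theory, an exponential compression, and as a barrier to translations out of Metamath. Third, there are definitions. These look harmless. They are set aside without loss of generality in \cite{models}, and Avigad \cite{avigad} showed that first-order definitions can be eliminated at polynomial cost in any theory which proves that there are two objects.

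We will show that the first two features are worth at most a polynomial, and that the third is worth an exponential. Avigad's theorem does not apply, because the parameter of a Metamath definition may be a formula or a class. Consider the definitions
\begin{equation}\label{eq:double}
  D_{i+1}(A)=D_i(D_i(A)).
\end{equation}
If $D_0$ puts its argument under a quantifier, then $D_e(A)$ abbreviates an expression with at least $2^e$ nested quantifiers. Nevertheless a theorem about $D_{i+1}$ can follow from two uses of the corresponding theorem about $D_i$. So a short database can reason with instances of Replacement that no short \textsf{ZFC} proof can contain. It turns out that this accounts for everything that Metamath adds to \textsf{ZFC}.

\subsection{Definitions and reflection}\label{sec:results}

We consider databases over the \textsf{ZFC} axioms of \texttt{set.mm}, with justified definitions, whose last theorem is a first-order sentence $\theta$ in $\in$ and $=$. Size is counted in symbols, and proof steps may be shared, as in Metamath's compressed proof format. The {\em height} of a database is the length of its longest chain of definitions with formula or class parameters, each used in the next. Our results are as follows.

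\begin{itemize}
  \item A database proving $\theta$ can be converted, in polynomial time and in both directions, to a proof of $\theta$ from \textsf{ZFC} together with the reflection principles for Replacement of quantifier rank $2^e$, where writing $2^e$ costs $O(e)$ symbols. It can likewise be converted to and from an {\em implicit proof}, that is, a \textsf{ZFC} proof that $\theta$ has a \textsf{ZFC} proof of size at most $2^e$ (Theorem~\ref{thm:equiv}).
  \item A database of size $n$ yields a \textsf{ZFC} proof of size $2^{O(n)}$, and of polynomial size if the height is bounded (Theorem~\ref{thm:upper}).
  \item If \textsf{ZFC} is consistent, the worst case is $2^{\Theta(n)}$. For height at most $h$ it is $(n/h)^{\Theta(h)}$, provided that $2\le h\le n/C$ for an absolute constant $C$ (Theorem~\ref{thm:lower}). The lower bounds hold for all \textsf{ZFC} proofs of the sentences concerned, however they are obtained.
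  \item A database proving $\theta$ can be converted in polynomial time to one with no bundled theorems, whose only definitions with parameters are a fixed $D_0$ and the chain~\eqref{eq:double} (Corollary~\ref{cor:unbundle}).
\end{itemize}

Several of our tools are classical. Simulating a proof system by proving its soundness goes back to Cook \cite{cook} and to Kraj\'{\i}\v{c}ek and Pudl\'ak \cite{kp}. Short proofs of partial consistency and reflection principles are due to Pudl\'ak \cite{pudlak86,pudlak98}. Using a method of Solovay, he also showed that G\"odel--Bernays set theory has a non-elementary speed-up over \textsf{ZF}; unlike \texttt{set.mm}, that theory can quantify over classes. Our implicit proofs are modeled on Kraj\'{\i}\v{c}ek's propositional ones \cite{implicit}, and use a bounded form of a rule of Parikh \cite{parikh}. The closest analogue of our equivalence is propositional: Skelley \cite{skelley} showed that reasoning with the nested function definitions of Cook and Soltys \cite{cs} is polynomially equivalent to quantified propositional calculus. We also use the L\'evy--Montague reflection argument \cite{levy,montague}, and the device of iterating a formula in which the iterated predicate occurs only once \cite{fr}.

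The proof systems are defined in Sect.~\ref{sec:fdef}. In Sect.~\ref{sec:model} we add a measure of complexity to the model of \cite{models}, and use it to bound the amount of Replacement that a database can reach. In Sect.~\ref{sec:ex} we build short databases which reach a large amount of it. The results above are derived from these two halves in Sect.~\ref{sec:app}.

\section{Formal definition}\label{sec:fdef}

\subsection{Metamath databases}\label{sec:recap}

We use the tree representation of formal systems from \cite[Sect.~2.4]{models}.

\begin{enumerate}
  \item Each variable has type set, wff or class. An {\em expression} is a tree built from variables by {\em syntax axioms}, and ${\cal V}(E)$ is the set of variables in $E$. The only expressions of type set are variables.
  \item A {\em statement} $\ang{D,H,A}$ has a finite set $H$ of wffs as hypotheses, a wff $A$ as conclusion, and a set $D$ of unordered pairs of its variables, the {\em distinct variable conditions}.
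  \item\label{it:apply} In a proof with conditions $D'$, this statement may be applied under a type-preserving substitution $\sigma$ to pass from $\sigma(H)$ to $\sigma(A)$. It is required that $\{\gamma,\delta\}\in D'$ whenever $\{\alpha,\beta\}\in D$, $\gamma\in{\cal V}(\sigma(\alpha))$ and $\delta\in{\cal V}(\sigma(\beta))$.
  \item A statement is {\em unbundled} if $D$ consists of all pairs of its variables in which at least one is a set variable.
  \item The {\em base system} $\base$ has syntax axioms for $\lnot$, $\to$, $\land$, $\leftrightarrow$, $\forall$, $\exists$, $[y/x]\vph$, $=$, $\in$, $\{x\mid\vph\}$, and the conversion \texttt{cv} of a set variable to a class. Its logical axioms are those of \texttt{set.mm} listed in \cite[Sect.~3.3]{models}, together with the defining axioms of $\land$, $\leftrightarrow$, $\exists$ and $[y/x]\vph$. They comprise predicate calculus, three axioms for classes, and the axioms of \textsf{ZFC}. The only one of the last group with a wff variable is Replacement, \texttt{ax-rep}, in which $x,y,z,w$ are distinct:
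  \begin{equation}\label{eq:rep}
    \forall w\exists y\forall z(\forall y\,\vph\to z=y)\to\exists y\forall z(z\in y\leftrightarrow\exists w(w\in x\land\forall y\,\vph)).
  \end{equation}
\end{enumerate}

Below, $\equiv$ stands for $\leftrightarrow$ between wffs and for $=$ between classes.

\begin{definition}\label{def:def}
A {\em definition} consists of a new syntax axiom $a(v_1,\dots,v_p)$ of type wff or class, and an axiom
\[\vdash a(v_1,\dots,v_p)\equiv T.\]
The {\em parameters} $v_i$ are distinct variables of any types. The {\em body} $T$ is built from earlier syntax axioms, and its other variables are set variables $y_1,\dots,y_r$, the {\em dummies}. The conditions of the axiom are all pairs which contain a dummy.

If $r>0$, the definition must be preceded by its {\em justification theorem} $\vdash T\equiv T'$. Here $T'$ is $T$ with the $y_i$ replaced by new set variables $y_i'$, and the conditions are all pairs which contain some $y_i$ or $y_i'$.

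A definition is {\em schematic} if it has a parameter of type wff or class.
\end{definition}

\begin{definition}
A {\em database} $\Pi$ is a finite list of definitions and theorems, understood to follow the axioms of $\base$. A theorem $\ang{D,H,A}$ comes with a proof. This consists of conditions $D'$, whose restriction to the variables of the theorem is $D$, and a list of {\em steps} ending in $A$. A step is a variable, a member of $H$, or the label of an earlier syntax axiom or statement, with pointers to earlier steps which supply its variables and hypotheses as in item~\ref{it:apply}. The expression produced by a step is not written down.

The {\em size} of $\Pi$ counts the nodes of its statements, the labels and pointers of its steps, and the entries of the lists which declare its conditions (a list of variables declares all of its pairs). We say that $\Pi$ {\em proves} a first-order sentence $\theta$ if its last theorem has no hypotheses and has conclusion $\theta$.
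\end{definition}

In particular $\theta$ contains no defined symbols. Each name counts as one symbol. When we speak of running times, names are numbered consecutively and written in binary. A database can be checked in polynomial time: store all expressions in one directed acyclic graph with equal subtrees identified, and note that a step adds no more nodes than there are in the statement it cites.

\begin{definition}
A {\em chain} in $\Pi$ is a sequence $a_1,\dots,a_t$ of schematic definitions, each of which, except the last, occurs in the body of the next. The {\em height} of $\Pi$ is the greatest length of a chain. The {\em weight} of $\Pi$ is the greatest value of $2s(a_1)\cdots s(a_t)$ over all chains, including the empty one, where $s(a)$ is the size of the definition of $a$.
\end{definition}

If $\Pi$ has size at most $n$ and weight $W$, then
\begin{equation}\label{eq:weight}
  W\le 2^{n+1},\qquad\text{and}\qquad W\le 2(n/h)^h\ \text{ if the height is at most $h$,}
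\end{equation}
where $1\le h\le n/3$. The first bound follows from $s\le 2^s$. For the second, a product of $t$ sizes with sum at most $n$ is at most $(n/t)^t$, which increases with $t$ for $t\le n/3$.

\subsubsection{Why justification theorems?}
Without some restriction on dummies, a definition could be inconsistent. In practice the justification theorem is usually replaced by a syntactic test that the dummies are bound \cite[Sect.~2.2]{mm0}. We use it only to obtain equation~\eqref{eq:just} below. Any polynomial-time test which provably implies that equation can be admitted as an alternative, with no change to the results.

\begin{table}[t]
  \centering
  \begin{tabular}{|lll|lll|} \hline
    $\base$ & base system & Sect.~\ref{sec:recap} &
    $W$ & weight & Sect.~\ref{sec:recap} \\ \hline
    $\zfc_k$ & Replacement of rank $\le k$ & Sect.~\ref{sec:fol} &
    $\Mod$ & level satisfying $\zfc_k$ & Sect.~\ref{sec:ref} \\ \hline
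    $\nu_e$ & formula defining $2^e$ & Sect.~\ref{sec:ref} &
    $\Rf_\theta$ & reflection for $\theta$ & Sect.~\ref{sec:ref} \\ \hline
    $\mu,\eta$ & valuation, interpretation & Sect.~\ref{sec:level} &
    $\deg$ & degree of a value & Sect.~\ref{sec:level} \\ \hline
    $\Good$ & $k$-elementary club & Sect.~\ref{sec:clubs} &
    $J$ & thinning operator & Sect.~\ref{sec:clubs} \\ \hline
  \end{tabular}
  \vspace*{4pt}
  \caption{Index of notation}
\end{table}

\subsection{First-order proofs}\label{sec:fol}

First-order formulas are built from $x=y$ and $x\in y$ by $\lnot,\to,\land,\leftrightarrow,\forall,\exists$. We identify them with the corresponding wffs of $\base$. The {\em rank} of a formula is its depth of nested quantifiers. We use an ordinary Hilbert calculus, with modus ponens, generalization, and the following axioms:
\begin{itemize}
  \item the instances of the propositional axioms of $\base$, of $\exists x\,\vph\leftrightarrow\lnot\forall x\,\lnot\vph$, and of $\forall x(\vph\to\psi)\to(\forall x\,\vph\to\forall x\,\psi)$;
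  \item $\vph\to\forall x\,\vph$, where $x$ is not free in $\vph$;
  \item $\forall x\,\vph\to\vph(y/x)$, where $y$ is free for $x$ in $\vph$;
  \item the usual equality axioms for atomic formulas.
\end{itemize}
The theory $\zfc$ has the set-theoretic axioms of $\base$, with all first-order instances of~\eqref{eq:rep}. In $\zfc_k$ the formula $\vph$ of~\eqref{eq:rep} must have rank at most $k$. In $\zfc(\bar P)$ there are additional predicate letters $\bar P$, which may occur in~\eqref{eq:rep}. A proof is a list of formulas, and its size is its number of symbols.

We will use three standard facts; see \cite{pudlak86,pudlak98} for these techniques. The code $\code z$ of a string $z$ is described by a formula of size linear in the bit length of $z$, and we use it as if it were a term. The relativization of $\theta$ to a set $m$ is written $\theta^m$.

\begin{description}
  \item[(F1)] From a $\zfc(\bar P)$ proof, and formulas to be put for $\bar P$ (parameters are allowed), one can compute in polynomial time a $\zfc$ proof of the resulting instance of its conclusion. One renames variables apart, substitutes line by line, and derives the equality axioms of the substituted formulas by induction. Bound variables can also be renamed at polynomial cost.
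  \item[(F2)] For a fixed polynomial-time predicate, expressed by means of a machine that decides it, a $\zfc$ proof of each true instance can be computed in polynomial time. The proof writes out the computation.
  \item[(F3)] From a sentence $\theta$ one can compute in polynomial time a $\zfc$ proof that $(m\models\code\theta)\leftrightarrow\theta^m$ for all nonempty sets $m$. One proves the corresponding equivalence for each subformula, using one clause of the definition of satisfaction, and (F2) to identify the immediate subformulas.
\end{description}

In the other direction, first-order proofs are easily turned into databases. For a class expression $X$, we write $\psi(X)$ for the result of replacing each atom $P(x)$ in $\psi(P)$ by $x\in X$.

\begin{lemma}\label{lem:embed}
Let $\bar P$ be unary and let $\bar A$ be class variables. From a $\zfc(\bar P)$ proof of $\psi(\bar P)$ one can compute in polynomial time a database consisting of the single unbundled theorem $\vdash\psi(\bar A)$.
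\end{lemma}
\begin{proof}
A fixed derivable rule of $\base$ can be applied in $O(1)$ steps by copying its proof, with reserved variables for those that occur only in that proof. The rules needed here are the standard ones for connectives, quantifiers and equality, which are derived at the beginning of \texttt{set.mm} \cite{metamath,megill}. We declare each set variable distinct from every other variable, and translate line by line. Rules and axioms are instances of those of $\base$, apart from the following.
\begin{itemize}
  \item The equality axioms are instances of fixed theorems. For $P(x)$ the theorem is $x=y\to(x\in A\leftrightarrow y\in A)$.
  \item If $x$ is not free in $\vph$, we derive $\vph\to\forall x\,\vph$ by induction on $\vph$. If $\vph$ is atomic, then $x$ does not occur in it and this is an axiom. If $\vph$ begins with $\forall x$ or $\exists x$, it is an instance of a fixed theorem. For each connective and for quantifiers on other variables there is a fixed rule which preserves the property.
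  \item For $\forall x\,\vph\to\vph(y/x)$, the case where $y$ is $x$ is a fixed theorem. Otherwise we first derive $x=y\to(\vph\leftrightarrow\vph(y/x))$ by induction on $\vph$. A subformula in which $x$ is not free is unchanged. Any other subformula that we reach and that begins with a quantifier binds a variable different from $x$ and $y$, so the congruence rule for that quantifier applies under the antecedent $x=y$. The previous case gives $\vph(y/x)\to\forall x\,\vph(y/x)$. We finish with the fixed rule that infers $\forall x\,\vph\to\psi$ from $\psi\to\forall x\,\psi$ and $x=y\to(\vph\to\psi)$.
\end{itemize}
Each induction takes polynomially many steps.
\qed\end{proof}

In all databases that we construct, fixed derived rules will be copied in this way, and not stated as theorems.

\subsection{Reflection and implicit proofs}\label{sec:ref}

A {\em level} is a set $V_\alpha$ where $\alpha$ is a nonzero limit of limit ordinals. Every level satisfies all axioms of $\zfc$ other than Replacement. (A limit above $\omega$ would not be enough, because the Infinity axiom of \texttt{set.mm} asks for an infinite ascending $\in$-chain above any given set.) We fix natural formulas with the following meanings:
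\begin{itemize}
  \item $\Mod(m,k)$: $k\in\omega$, and $m$ is a level that satisfies $\zfc_k$;
  \item $\Con(k)$: the theory $\zfc_k$ is consistent;
  \item $\Prov(z,k)$: the sentence $z$ has a $\zfc$ proof of size at most $k$;
  \item $\One(x)$: $x=1$; \quad $\Dbl(x,y)$: $x\in\omega$ and $y=x+x$.
\end{itemize}
Let $\nu_0(x)$ be $\One(x)$, and let $\nu_{e+1}(y)$ be $\exists x(\nu_e(x)\land\Dbl(x,y))$, where the names $x$ and $y$ are exchanged at each stage. Then $\nu_e$ has size $\Theta(e+1)$, and a $\zfc$ proof that it defines $2^e$ can be computed in time polynomial in $e$. We write $\psi(2^e)$ for $\forall k(\nu_e(k)\to\psi(k))$, where $k$ is the free variable of $\nu_e$.

\begin{definition}
For a sentence $\theta$, let $\Rf_\theta(k)$ be the formula
\[\theta\to\exists m(\Mod(m,k)\land\theta^m).\]
The system $\zfr$ is $\zfc$ with the additional axioms $\Rf_\theta(2^e)$, for all $\theta$ and $e$. An {\em implicit proof} of $\theta$ is a $\zfc$ proof of $\Prov(\code\theta,2^e)$, for some $e$.
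\end{definition}

The new axioms are theorems of $\zfc$, so $\zfr$ differs from $\zfc$ only in the lengths of its proofs.

\section{Models with bounded Replacement}\label{sec:model}

\subsection{The model on a level}\label{sec:level}

Fix a level $M$. We recall the construction of \cite[Sect.~3.3]{models}, which simplifies slightly because $M$ is transitive. Let $\uv_\mathrm{set}=\omega$, regarded as the set of first-order variables. Let $\uv_\mathrm{wff}$ and $\uv_\mathrm{class}$ consist of the functions on $M^\omega$ that depend on only finitely many coordinates and whose values are, respectively, truth values and subsets of $M$. The set of coordinates on which $X$ depends is $\supp X$, and $\supp i=\{i\}$ for $i\in\uv_\mathrm{set}$.

Each syntax axiom $a$ of $\base$ is interpreted by a function $\pi_a$. The connectives and quantifiers have their usual meaning, $[y/x]\vph$ means $(x=y\to\vph)\land\exists x(x=y\land\vph)$, and
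\begin{align*}
  \pi_\texttt{cv}(i)(f)&=f(i), & \pi_{\{\mid\}}(i,X)(f)&=\{u\in M\mid X(f[i\mapsto u])\},\\
  \pi_=(X,Y)(f)&\Leftrightarrow X(f)=Y(f), & \pi_\in(X,Y)(f)&\Leftrightarrow X(f)\in Y(f).
\end{align*}
All of these satisfy
\begin{equation}\label{eq:supp}
  \supp\pi_a(X_1,\dots,X_p)\subseteq\supp X_1\cup\dots\cup\supp X_p.
\end{equation}

A {\em valuation} $\mu$ gives each variable a value of its type, and extends by recursion to an interpretation $\eta_\mu$ of all expressions. Thus $\eta_\mu(\sigma(E))=\eta_{\sigma(\mu)}(E)$, where $\sigma(\mu)(v)=\eta_\mu(\sigma(v))$. We say that $\mu$ {\em respects} $D$ if $\mu(\alpha)\notin\supp\mu(\beta)$ whenever $\{\alpha,\beta\}\in D$ and $\alpha$ is a set variable. A wff is {\em true} under $\mu$ if its value is the constant function ``true''. A statement $\ang{D,H,A}$ {\em holds at} $\mu$ if $A$ is true under $\mu$, provided that $\mu$ respects $D$ and makes $H$ true.

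If \texttt{ax-rep} is required to hold at all valuations, it becomes Replacement for all binary relations on $M$. This is the form to which it is reduced in \cite{models}, but it is a second-order statement, which a model of $\zfc$ need not satisfy. We will therefore keep track of how each value is defined.

\begin{definition}
The {\em degree} $\deg X$ of $X\in\uv_\mathrm{wff}$ is the least rank of a first-order formula $\psi$ such that $X(f)\Leftrightarrow M\models\psi[f]$ for all $f$. For $X\in\uv_\mathrm{class}$ it is the least rank of a formula, with one extra free variable for $u$, that defines $u\in X(f)$ in the same way. The degree is $\infty$ if there is no such formula, and it is $0$ on $\uv_\mathrm{set}$.
\end{definition}

\begin{lemma}\label{lem:base}
If $M\models\zfc_k$, then each axiom of $\base$ holds at every valuation whose values have degree at most $k$.
\end{lemma}
\begin{proof}
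The defining axioms hold by the choice of $\pi$. The other axioms, apart from \texttt{ax-rep}, are verified for arbitrary valuations in \cite[Sect.~3.3]{models}. For the predicate calculus and the class axioms, that verification uses only that $M$ is nonempty and extensional. Each set-theoretic axiom without a wff variable reduces to its own truth in $M$.

For \texttt{ax-rep}, a valuation $\mu$ which respects the conditions assigns distinct first-order variables to $x,y,z,w$, and $\mu(\vph)$ is defined by a formula $\psi$ of rank at most $k$. The value of~\eqref{eq:rep} at $f$ is then the truth value under $f$ of the instance of Replacement for $\psi$, which is an axiom of $\zfc_k$.
\qed\end{proof}

\subsection{Interpreting definitions}\label{sec:defs}

Fix a database $\Pi$ of size $n$ and weight $W$. We interpret its definitions in order. Let $a$ have body $T$ and $r$ dummies, and let $\bar X$ be values for its parameters. For an $r$-tuple $\bar\imath$ of first-order variables, let $Z(\bar\imath)$ be the value of $T$ when the parameters have values $\bar X$ and the dummies have values $\bar\imath$. Let $\bar c$ list the first $r$ variables outside the supports of $\bar X$.

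We define $\pi_a(\bar X)$ to be the universal closure of $Z(\bar c)$ over $\bar c$. That is, $\pi_a(\bar X)(f)$ is the conjunction, or for classes the intersection, of the values $Z(\bar c)(g)$ over all $g$ that agree with $f$ outside $\bar c$. The closure removes $\bar c$ from the support, so~\eqref{eq:supp} continues to hold.

\begin{lemma}\label{lem:degree}
Let $a$ be a syntax axiom of $\base$ or $\Pi$, and suppose that the values $\bar X$ have degree at most $d$. Then $\deg\pi_a(\bar X)\le\max(nW,\,W+d)$.
\end{lemma}
\begin{proof}
Put $w(a)=2$ for $a$ in $\base$. For a definition $a$, let $w^*(a)$ be the largest of $2$ and the numbers $w(b)$ for schematic definitions $b$ in its body. If $a$ is schematic, put $w(a)=s(a)w^*(a)$. Each of these numbers is twice the product of the sizes along some chain, so it is at most $W$. Let $u_j$ be $W$ times the total size of the first $j$ definitions, so that $u_j\le nW$. We show that if $a$ is the $j$th definition, or $a$ is in $\base$ and $j=0$, then
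\begin{equation}\label{eq:degree}
  \deg\pi_a(\bar X)\le\max(u_j,\,w(a)+d),
\end{equation}
where the second term is omitted if $a$ has no wff or class parameter.

In $\base$, the values of \texttt{cv} have degree $0$. Connectives and class abstraction add no quantifier, while $\forall$, $\exists$, $[y/x]$ and $=$ add one. Membership adds two, since $X\in Y$ is expressed by $\exists u(u\in Y\land\forall t(t\in u\leftrightarrow t\in X))$.

Now let $a$ be the $j$th definition. We claim that the value of a subtree of its body with $t$ nodes has degree at most
\[\max(u_{j-1}+tW,\ tw^*(a)+d),\]
again omitting the second term if $a$ is not schematic. This is clear for a variable. If the root $b$ of the subtree has no wff or class parameter, the degree is at most $u_{j-1}$. Otherwise~\eqref{eq:degree} for $b$ shows that the degree is at most $u_{j-1}$, or exceeds the largest degree of a child by at most $w(b)$. Since $w(b)\le w^*(a)\le W$, the claim follows by induction on $t$.

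Finally, the closure adds $r$ quantifiers. If the whole body has $t$ nodes then $t+r\le s(a)$, and~\eqref{eq:degree} follows.
\qed\end{proof}

\subsection{Soundness}\label{sec:sound}

The next proof refines the soundness theorem of \cite{models}. Unfolding a database can produce exponentially many instances of a lemma. However, degrees accumulate only along a single sequence of nested citations, and such a sequence passes through each proof at most once.

\begin{theorem}\label{thm:sound}
Suppose that a database $\Pi$ of size $n$ and weight $W$ proves the sentence $\theta$, and that $k\ge 2nW$. Then every level $M$ that satisfies $\zfc_k$ satisfies $\theta$.
\end{theorem}
\begin{proof}
We consider valuations of the finitely many variables of $\base$ and $\Pi$. Let $\|\mu\|$ be the largest of $nW$ and the degrees of the values of $\mu$. Let $t_j$ be the total number of proof steps in the first $j$ items of $\Pi$. We prove by induction on $j$ that the $j$th item holds at every $\mu$ with
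\[\|\mu\|+t_jW\le k.\]
The axioms of $\base$, which we count as item $0$, are covered by Lemma~\ref{lem:base}.

\begin{itemize}
  \item Suppose that the item is a definition and that $\mu$ respects its conditions. If there are no dummies, its axiom is true by the choice of $\pi_a$. Otherwise, in the notation of Sect.~\ref{sec:defs}, let $\mu$ give the values $\bar X$ to the parameters and $\bar\imath$ to the dummies. Choose a tuple $\bar l$ of distinct first-order variables outside $\bar\imath$, $\bar c$ and the supports of $\bar X$. Apply the justification theorem twice, giving its two tuples of dummies first the values $\bar\imath,\bar l$ and then the values $\bar c,\bar l$. Both valuations respect its conditions and have the same norm as $\mu$, so
  \begin{equation}\label{eq:just}
    Z(\bar\imath)=Z(\bar l)=Z(\bar c).
  \end{equation}
  By~\eqref{eq:supp}, $Z(\bar l)$ does not depend on the coordinates $\bar c$. Hence the closure over $\bar c$ has no effect, and $\pi_a(\bar X)=Z(\bar c)=Z(\bar\imath)$, as required.

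  \item Suppose that the item is a theorem $\ang{D,H,A}$, whose proof has conditions $D'$ and $t=t_j-t_{j-1}$ steps. Let $\mu$ respect $D$ and make $H$ true. Change $\mu$ on the variables that do not occur in the theorem, giving constant values of degree $0$ to the wff and class variables, and distinct values outside all other supports to the set variables. Then $\mu$ respects $D'$, and its norm has not increased.

  By Lemma~\ref{lem:degree} and induction on $p$, an expression built by syntax axioms in the first $p$ steps has a value of degree at most $\|\mu\|+pW$. So if a step applies an earlier statement under $\sigma$, then $\|\sigma(\mu)\|\le\|\mu\|+tW$, and hence $\|\sigma(\mu)\|+t_{j-1}W\le k$. By the induction hypothesis, the cited statement holds at $\sigma(\mu)$.

  Moreover, $\sigma(\mu)$ respects its conditions. Indeed, let $\{\alpha,\beta\}$ be one of them, with $\alpha$ a set variable. Then $\sigma(\alpha)$ is a variable $\gamma$, and $\{\gamma,\delta\}\in D'$ for all $\delta\in{\cal V}(\sigma(\beta))$. So $\mu(\gamma)\notin\supp\eta_\mu(\sigma(\beta))$ by~\eqref{eq:supp}. Since $\eta_\mu(\sigma(E))=\eta_{\sigma(\mu)}(E)$, the step passes from wffs true under $\mu$ to a wff true under $\mu$. It follows that $A$ is true under $\mu$.
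\end{itemize}

For the last theorem, take a valuation that is injective on set variables and has only values of degree $0$. Its norm is $nW$, and there are at most $n$ steps in all, so the theorem holds there. This says that $M\models\theta$.
\qed\end{proof}

\section{Examples of short proofs}\label{sec:ex}

We now need an operation on classes, given by one fixed formula, whose $k$th iterate produces models of $\zfc_k$. We will iterate it in $\zfc$ by writing it out, and in Metamath by the definitions~\eqref{eq:double}.

\subsection{Elementary clubs}\label{sec:clubs}

A {\em club} is a closed unbounded class of ordinals. Write $V_\alpha\prec_kV_\beta$ if the two structures agree on all formulas of rank at most $k$ with parameters from $V_\alpha$. Since satisfaction in a set is definable, this is a single formula in the variables $\alpha,\beta,k$.

\begin{definition}
The formula $\Good(P,k)$ says that $k\in\omega$, that $P$ is a club, that $V_\alpha$ is a level for every $\alpha\in P$, and that $V_\alpha\prec_kV_\beta$ for all $\alpha<\beta$ in $P$.

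The class $JP$ consists of the ordinals $\alpha\in P$ with the following property. For every formula $\psi$ and tuple $\bar u$ from $V_\alpha$, if there is $\beta\in P$ such that $\bar u$ lies in $V_\beta$ and $V_\beta\models\psi[\bar u]$, then there is such a $\beta$ below $\alpha$.
\end{definition}

Let $\Lev(\alpha)$ say that $\alpha$ is an ordinal and $V_\alpha$ is a level. Clearly $\Good(\Lev,0)$.

An ordinal $\alpha$ belongs to $JP$ iff it belongs to $J(P\cap\gamma)$ for every ordinal $\gamma>\alpha$. We can therefore express $\alpha\in JP$ by saying that $\alpha$ is an ordinal and that, for all ordinals $\gamma>\alpha$ and all sets $s$,
\[\forall\beta(\beta\in s\leftrightarrow(\beta\in\gamma\land P(\beta)))\to\alpha\in Js,\]
where $\alpha\in Js$ is written out from the definition. We use this formula from now on, because {\em $P$ occurs in it only once}.

\begin{lemma}\label{lem:club}
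The following are theorems of $\zfc(P,Q)$.
\begin{enumerate}
  \item If $\Good(P,k)$, then $\Good(JP,k+1)$.
  \item If $\Good(P,k)$ and $Q$ is a club, then $\Mod(V_\alpha,k)$ for some $\alpha\in Q$.
\end{enumerate}
In particular, $\zfc(P)$ proves $\Good(P,k)\to\Con(k)$.
\end{lemma}
\begin{proof}\leavevmode
\begin{enumerate}
  \item A limit $\alpha$ of members of $JP$ is in $P$, and each tuple from $V_\alpha$ lies in $V_{\alpha'}$ for a smaller $\alpha'\in JP$. So $JP$ is closed. For any $\delta$, the pairs $(\psi,\bar u)$ with $\bar u$ from $V_\delta$ form a set. By Replacement, some $\delta'>\delta$ in $P$ exceeds the least suitable $\beta$ for each of these pairs that has one. Repeating this $\omega$ times and taking the supremum gives a member of $JP$ above $\delta$. So $JP$ is a club.

  Let $\alpha<\alpha'$ be in $JP$. To show that $V_\alpha\prec_{k+1}V_{\alpha'}$, it suffices to consider $\exists z\,\psi$, where $\psi$ has rank at most $k$ and the parameters are from $V_\alpha$. If this holds in $V_\alpha$, then it holds in $V_{\alpha'}$, because $V_\alpha\prec_kV_{\alpha'}$. If it holds in $V_{\alpha'}$, then since $\alpha\in JP$ it holds in $V_\beta$ for some $\beta\in P\cap\alpha$. It then holds in $V_\alpha$, because $V_\beta\prec_kV_\alpha$.

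  \item Let $P'=JJP$, so that $\Good(P',k+2)$. Choose $\alpha\in Q$ which is a limit point of $P'$. Then $\alpha\in P'$ and $V_\alpha$ is a level, so only~\eqref{eq:rep} needs checking. Let $\vph$ have rank at most $k$, let $\psi$ be $\forall y\,\vph$, and fix values in $V_\alpha$ for the free variables of~\eqref{eq:rep} which make its antecedent true. Choose $\beta\in P'\cap\alpha$ such that all these values, including that of $x$, are in $V_\beta$.

  For each $w\in x$, at most one $z$ satisfies $\psi$ in $V_\alpha$. If there is one, then $V_\beta\models\exists z\,\psi$, as this formula has rank at most $k+2$. A witness in $V_\beta$ is also a witness in $V_\alpha$, so $z\in V_\beta$. Thus the set of all these $z$ is a subset of $V_\beta$, and belongs to $V_\alpha$.
\end{enumerate}
For the last claim, take $Q=P$ and note that a theory with a model is consistent.
\qed\end{proof}

\begin{lemma}\label{lem:levy}
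From a sentence $\theta$ one can compute in polynomial time a $\zfc(P)$ proof of $\Good(P,k)\to\Rf_\theta(k)$.
\end{lemma}
\begin{proof}
We follow the usual proof of the reflection theorem. For a binary predicate $R$, it is a fixed theorem of $\zfc(R)$ that the limit ordinals $\alpha$ with
\[\forall t\in V_\alpha\,(\exists y\,R(t,y)\to\exists y\in V_\alpha\,R(t,y))\]
form a club. For each subformula $\exists y\,\psi$ of $\theta$, with free variables $\bar x$, apply this by (F1) to the formula $\exists\bar x(t=\ang{\bar x}\land\psi)$, where tuples are nested pairs. For each subformula $\forall y\,\psi$, do the same with $\lnot\psi$. Let $Q_\theta$ be the intersection of these classes. It is a club, by at most $|\theta|$ instances of the theorem that the intersection of two clubs is a club.

Now prove for each subformula $\psi$ of $\theta$, in order of size, that $\psi\leftrightarrow\psi^{V_\alpha}$ for all $\alpha\in Q_\theta$ and all values of the free variables in $V_\alpha$. A quantifier step uses the corresponding conjunct of $Q_\theta$, together with $O(|\theta|)$ applications of the facts that pairing is injective and $V_\alpha$ is closed under it. Thus we obtain a proof of polynomial size that $\theta\leftrightarrow\theta^{V_\alpha}$ for $\alpha\in Q_\theta$. Conclude by Lemma~\ref{lem:club}(2), with $Q_\theta$ for $Q$.
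\qed\end{proof}

To organize the iteration, let $\Step(P,Q,N)$ say that every $l\in N$ is a natural number, and that $\Good(P,k)$ implies $\Good(Q,k+l)$ for all $k$ and all $l\in N$. Write $P\doteq Q$ for $\forall x(P(x)\leftrightarrow Q(x))$, and $2N$ for the class of $y$ such that $\exists x(N(x)\land\Dbl(x,y))$. The following are fixed theorems of $\zfc$ with unary predicates. The first is Lemma~\ref{lem:club}(1), the last uses $\Good(\Lev,0)$, and the others are immediate.
\begin{align}
  &Q\doteq JP\ \land\ N\doteq\One\ \to\ \Step(P,Q,N)\tag{S1}\\
  &N'\doteq 2N\ \land\ \Step(P,Q,N)\ \land\ \Step(Q,R,N)\ \to\ \Step(P,R,N')\tag{S2}\\
  &Q'\doteq Q\ \land\ \Step(P,Q,N)\ \to\ \Step(P,Q',N)\tag{S3}\\
  &P\doteq\Lev\ \land\ \Step(P,Q,N)\ \to\ (N(k)\to\Good(Q,k))\tag{S4}
\end{align}

\subsection{Iteration in ZFC}

\begin{lemma}\label{lem:unary}
A $\zfc$ proof of $\Rf_\theta(2^e)$ can be computed in time polynomial in $2^e$ and $|\theta|$.
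\end{lemma}
\begin{proof}
Let $\chi_0=\Lev$ and $\chi_{i+1}=J\chi_i$. Since $P$ occurs once in $JP$, the formula $\chi_i$ has size $O(i+1)$. By induction on $j\le e$, prove
\[\Step(\chi_i,\chi_{i+2^j},\nu_j)\]
for each multiple $i$ of $2^j$ with $0\le i<2^e$. This takes fewer than $2^{e+1}$ instances of (S1) and (S2), whose premises involving $\doteq$ are trivial up to the names of bound variables. Then (S4) gives $\nu_e(k)\to\Good(\chi_{2^e},k)$. Combine this with Lemma~\ref{lem:levy}, putting $\chi_{2^e}$ for $P$. By (F1), each instance has a cost polynomial in $2^e$ and $|\theta|$.
\qed\end{proof}

\subsection{Iteration by definitions}

\begin{lemma}\label{lem:binary}
Let $b\ge1$, $h\ge0$ and $e=bh$. There is a database of size $O(2^b(h+1))$ and height $h+1$ whose last theorem is
\[\vdash\nu_e(k)\to\Good(G,k),\]
where $G$ is a class expression of constant size with no variables. It can be computed in time polynomial in its size, and all its theorems are unbundled and have no hypotheses.
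\end{lemma}
\begin{proof}
Let $q=2^b$. We begin with (S1)--(S4), with class variables for the predicates, as provided by Lemma~\ref{lem:embed}. These theorems have no conditions between two class variables. Next we make the definitions
\begin{align*}
  L&=\{x\mid\Lev(x)\}, & N_0&=\{x\mid\One(x)\},\\
  D_0(A)&=\{x\mid x\in JA\}, & N_{j+1}&=\{y\mid\exists x(x\in N_j\land\Dbl(x,y))\}\quad(j<e),\\
  D_{i+1}(A)&=D_i^q(A)\quad(i<h),
\end{align*}
where $x\in JA$ is the formula of Sect.~\ref{sec:clubs} and $D_i^t$ denotes $t$-fold composition. Only the $D_i$ are schematic, so the height is $h+1$.

The definitions of $D_{i+1}$ have no dummies. Each other body has the form $\{x\mid\chi\}$. Its justification theorem $\{x\mid\chi\}=\{x'\mid\chi'\}$ follows from the first-order theorem $x=x'\to(\chi\leftrightarrow\chi')$ by the fixed rule for changing the bound variable of a class abstraction. For $N_{j+1}$ we prove this once with a class variable, and then substitute $N_j$. So each justification has size $O(1)$. Each definition also yields the corresponding formula with $\doteq$ in $O(1)$ steps, by the class axioms.

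We now prove, for $i=0,\dots,h$, the unbundled theorem
\[\vdash\Step(A,D_i(A),N_{bi}).\tag{$T_i$}\]
Its statement has size $O(1)$, and $T_0$ follows from (S1). Suppose that we have $T_i$. Build the expressions $D_i^t(A)$ for $t\le q$, each in one step from the previous one. Their only variable is $A$, so they may be substituted for the class variables of $T_i$, (S2) and (S3) without violating any condition. We derive
\[\vdash\Step\bigl(D_i^t(A),\,D_i^{t+2^j}(A),\,N_{bi+j}\bigr)\]
for $j=0,\dots,b$ and each multiple $t$ of $2^j$ with $0\le t<q$. For $j=0$ these are $q$ instances of $T_i$, and the rest take $q-1$ applications of (S2). The case $j=b$, together with (S3) and the definition of $D_{i+1}$, gives $T_{i+1}$. Its proof has size $O(q)$.

Let $G=D_h(L)$. From $T_h$ and (S4) we get $\vdash k\in N_e\to\Good(G,k)$. It remains to derive $\vdash\nu_e(k)\to k\in N_e$, which we do within the proof of the last theorem. The definition of $N_0$ gives $\nu_0(x)\to x\in N_0$. From $\nu_j(x)\to x\in N_j$ we infer
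\[\exists x(\nu_j(x)\land\Dbl(x,y))\to\exists x(x\in N_j\land\Dbl(x,y))\]
by the monotonicity of $\land$ and $\exists$, which needs no distinct variable conditions. The definition of $N_{j+1}$, with $x$ and $y$ exchanged when necessary, turns this into $\nu_{j+1}(y)\to y\in N_{j+1}$. Since $\nu_j$ is available through a pointer, each stage takes $O(1)$ steps.

Only $O(1)$ variables are used altogether, and $e\le qh$, so the total size is $O(q(h+1))$.
\qed\end{proof}

\section{Applications to lengths of proofs}\label{sec:app}

\subsection{Translating Metamath into ZFC}

\begin{theorem}\label{thm:upper}
From a database of size $n$ and weight $W$ that proves a sentence $\theta$, one can compute
\begin{enumerate}
  \item a $\zfr$ proof of $\theta$, in time polynomial in $n$;
  \item a $\zfc$ proof of $\theta$, in time polynomial in $n$ and $W$.
\end{enumerate}
In particular, $\theta$ has a $\zfc$ proof of size $2^{O(n)}$. For each fixed $h\ge0$, databases of height at most $h$ and $\zfc$ proofs of the same sentence can be converted into each other in polynomial time.
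\end{theorem}
\begin{proof}
Let $e$ be least such that $2^e\ge 2nW$. By~\eqref{eq:weight}, $e=O(n)$. Consider the predicate ``$\Pi$ is a database that proves $\theta$, and its size and weight satisfy $2nW\le 2^e$''. It is decidable in polynomial time, by an algorithm which $\zfc$ proves correct. So by (F2) we can compute a $\zfc$ proof that it holds of the given $\Pi$, $\theta$ and $e$.

Theorem~\ref{thm:sound} is a single statement about finite objects and set models, and its proof takes place in $\zfc$. Fix a formal proof of it. Applying it to $\code\Pi$ and using (F3), we obtain in polynomial time a $\zfc$ proof of
\begin{equation}\label{eq:all}
  \exists k\bigl(\nu_e(k)\land\forall m(\Mod(m,k)\to\theta^m)\bigr).
\end{equation}
The axiom $\Rf_{\lnot\theta}(2^e)$ says that if $\theta$ fails, then it fails in one of these sets $m$. Together they give $\theta$, which proves the first claim. For the second, replace this one axiom by its proof from Lemma~\ref{lem:unary}, noting that $2^e<4nW$.

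The remaining claims follow from~\eqref{eq:weight}, from the bound $W\le 2n^h$ for height at most $h$, and from Lemma~\ref{lem:embed}.
\qed\end{proof}

Adding theorems and non-schematic definitions does not change the height of a database. So work of this kind on top of any fixed library is polynomially equivalent to work in $\zfc$.

\subsection{What definitions add}

\begin{theorem}\label{thm:equiv}
For first-order sentences $\theta$, each of the following can be converted into the others in polynomial time:
\begin{enumerate}
  \item a database that proves $\theta$;
  \item an implicit proof of $\theta$;
  \item a $\zfr$ proof of $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{itemize}
  \item (1 to 2) By Theorem~\ref{thm:upper} there is an integer $c$ such that every sentence proved by a database of size $n$ has a $\zfc$ proof of size at most $2^{cn}$. This assertion is itself a theorem of $\zfc$. Indeed, its proof assumes neither the soundness nor the consistency of $\zfc$. It consists of explicit operations on formulas, applied to finitely many fixed formal proofs, and $\zfc$ verifies that each of these is a proof. Given $\Pi$, use (F2) to prove that $\Pi$ has size $n$ and proves $\theta$. This yields $\Prov(\code\theta,2^{cn})$.

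  \item (2 to 3) A proof of size at most $k$ uses only axioms of $\zfc_k$. So it is a fixed theorem of $\zfc$ that $\Prov(z,k)$ and $\Mod(m,k)$ imply $m\models z$. With (F3), this turns a proof of $\Prov(\code\theta,2^e)$ into a proof of~\eqref{eq:all}, and $\theta$ follows from the axiom $\Rf_{\lnot\theta}(2^e)$. The time is polynomial because the given proof contains both $\nu_e$ and $\code\theta$.

  \item (3 to 1) For each axiom $\Rf_\psi(2^e)$ in the given proof, apply Lemma~\ref{lem:binary} with $b=1$ and $h=e$, sharing the definitions among the different axioms. This gives $\vdash\nu_e(k)\to\Good(G,k)$. Lemmas~\ref{lem:levy} and~\ref{lem:embed} give $\vdash\Good(A,k)\to\Rf_\psi(k)$, and we may substitute $G$ for $A$ because $G$ has no variables. Generalizing, we obtain $\Rf_\psi(2^e)$ as an unbundled theorem, at a cost polynomial in its size. Now translate the given proof as in Lemma~\ref{lem:embed}, citing these theorems for its reflection axioms.
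\end{itemize}
\qed\end{proof}

\subsection{The size of the speed-up}

For a theorem $\theta$ of $\zfc$, consider the size of its shortest $\zfc$ proof. Let $F(n)$ be the maximum of this over the sentences proved by databases of size at most $n$. Let $F(n,h)$ be the same maximum for databases which also have height at most $h$.

\begin{theorem}\label{thm:lower}
Suppose that $\zfc$ is consistent. The sentence $\Con(2^e)$ is proved by a database of size $O(e+1)$, but for all large $e$ every $\zfc$ proof of it has size greater than $2^e$. Consequently
\[F(n)=2^{\Theta(n)}.\]
Moreover, there is a constant $C$ such that
\[(n/h)^{h/4}\le F(n,h)\le(n/h)^{Ch}\qquad\text{whenever }2\le h\le n/C.\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:club} and~\ref{lem:embed}, $\vdash\Good(A,k)\to\Con(k)$ has a proof of constant size. Together with Lemma~\ref{lem:binary}, this gives a constant $c$ such that, for all $b,h\ge1$, the sentence $\Con(2^{b(h-1)})$ is proved by a database of height $h$ and size at most $c\,2^bh$. The case $b=1$ is the first claim.

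Choose $e_0\ge1$ so that $\zfc_{2^{e_0}}$ contains the finitely many axioms needed to develop elementary arithmetic and syntax in $\omega$. For $e\ge e_0$, the theory $\zfc_{2^e}$ is consistent and proves that $\nu_e$ defines $2^e$, and $\Con(2^e)$ is its natural consistency statement. By G\"odel's second incompleteness theorem \cite{feferman}, it does not prove $\Con(2^e)$. So every $\zfc$ proof of this sentence contains an instance of Replacement of rank greater than $2^e$, and therefore has size greater than $2^e$. This gives $F(n)=2^{\Omega(n)}$, and Theorem~\ref{thm:upper} gives $F(n)=2^{O(n)}$.

Now let $2\le h\le n/C$, and take the largest $b$ with $c\,2^bh\le n$. Then $2^b>n/(2ch)$. If $C$ is large enough, it follows that $b\ge e_0$ and $2^b\ge(n/h)^{1/2}$. Hence
\[F(n,h)>2^{b(h-1)}\ge(n/h)^{(h-1)/2}\ge(n/h)^{h/4}.\]
By Theorem~\ref{thm:upper} and~\eqref{eq:weight}, $F(n,h)$ is bounded by a fixed polynomial in $n$ and $(n/h)^h$. Since $n=h\cdot(n/h)\le 2^h(n/h)\le(n/h)^{2h}$, the upper bound also holds when $C$ is large enough.
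\qed\end{proof}

The same sentences show that definitions cannot be eliminated efficiently within Metamath itself.

\begin{corollary}
Suppose that $\zfc$ is consistent, and fix $h\ge0$. Every database of height at most $h$ that proves $\Con(2^e)$ has size $2^{\Omega(e)}$. In particular this holds for databases without definitions.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, such a database yields a $\zfc$ proof that is only polynomially larger.
\qed\end{proof}

\subsection{Unbundling}

We finish with the translation problem of \cite[Sect.~2.2]{mm0}. The direct way to remove bundling is to make a copy of each theorem for every pattern of identifications under which it is used, and there may be exponentially many of these. When the goal is a first-order sentence, this cost can always be avoided.

\begin{corollary}\label{cor:unbundle}
A database that proves a sentence $\theta$ can be converted in polynomial time into one that proves $\theta$, in which every theorem is unbundled and has no hypotheses, and whose only definitions with parameters are
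\[D_0(A)=\{x\mid x\in JA\}\qquad\text{and}\qquad D_{i+1}(A)=D_i(D_i(A)).\]
\end{corollary}
\begin{proof}
Convert the database to a $\zfr$ proof and back by Theorem~\ref{thm:equiv}. The database constructed in the last part of that proof has the stated form.
\qed\end{proof}

The axioms of $\base$ may still be applied with some of their set variables identified, but there is only a fixed finite number of such patterns.

\begin{thebibliography}{99}

\bibitem{avigad}
Avigad, J.: Eliminating definitions and Skolem functions in first-order logic. ACM Trans. Comput. Log. 4(3), 402--415 (2003)

\bibitem{models}
Carneiro, M.: Models for Metamath. arXiv:1601.07699 (2016)

\bibitem{mm0}
Carneiro, M.: Metamath Zero: The Cartesian theorem prover. arXiv:1910.10703 (2019)

\bibitem{cook}
Cook, S.A.: Feasibly constructive proofs and the propositional calculus. In: Proc. 7th ACM Symposium on Theory of Computing, pp. 83--97 (1975)

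\bibitem{cs}
Cook, S.A., Soltys, M.: Boolean programs and quantified propositional proof systems. Bull. Sect. Logic 28(3), 119--129 (1999)

\bibitem{feferman}
Feferman, S.: Arithmetization of metamathematics in a general setting. Fund. Math. 49, 35--92 (1960)

\bibitem{fr}
Ferrante, J., Rackoff, C.W.: The Computational Complexity of Logical Theories. Lecture Notes in Mathematics, vol. 718. Springer (1979)

\bibitem{implicit}
Kraj\'{\i}\v{c}ek, J.: Implicit proofs. J. Symb. Log. 69(2), 387--397 (2004)

\bibitem{kp}
Kraj\'{\i}\v{c}ek, J., Pudl\'ak, P.: Propositional proof systems, the consistency of first order theories and the complexity of computations. J. Symb. Log. 54(3), 1063--1079 (1989)

\bibitem{levy}
L\'evy, A.: Axiom schemata of strong infinity in axiomatic set theory. Pacific J. Math. 10, 223--238 (1960)

\bibitem{megill}
Megill, N.: A finitely axiomatized formalization of predicate calculus with equality. Notre Dame J. Form. Log. 36(3), 435--453 (1995)

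\bibitem{metamath}
Megill, N., Wheeler, D.A.: Metamath: A Computer Language for Mathematical Proofs. Lulu Press (2019). The database \texttt{set.mm} is at \url{https://us.metamath.org/mpeuni/mmset.html}

\bibitem{montague}
Montague, R.: Fraenkel's addition to the axioms of Zermelo. In: Essays on the Foundations of Mathematics, pp. 91--114. Magnes Press (1961)

\bibitem{parikh}
Parikh, R.: Existence and feasibility in arithmetic. J. Symb. Log. 36(3), 494--508 (1971)

\bibitem{pudlak86}
Pudl\'ak, P.: On the length of proofs of finitistic consistency statements in first order theories. In: Logic Colloquium '84, pp. 165--196. North-Holland (1986)

\bibitem{pudlak98}
Pudl\'ak, P.: The lengths of proofs. In: Buss, S.R. (ed.) Handbook of Proof Theory, pp. 547--637. Elsevier (1998)

\bibitem{skelley}
Skelley, A.: Propositional PSPACE reasoning with Boolean programs versus quantified Boolean formulas. In: ICALP 2004. LNCS, vol. 3142, pp. 1163--1175. Springer (2004)

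\end{thebibliography}

\end{document}
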